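# A ripple threshold for saddle-node bifurcation in current mode boost converters with passive loads

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A small-ripple argument predicts that the boost converter under current mode control, with the voltage loop open, has no saddle-node bifurcation (SNB). The limit of this prediction is studied for a lossless inductor in continuous conduction, feeding any strictly passive linear load with a capacitor across its terminals. Let $D$ be the duty cycle, and let $\rho$ be the sum of the harmonic amplitudes of the output voltage divided by its mean. Suppose that either $\rho\le1/10$ or the relative current ripple is below a constant depending only on $D$. Then SNB of a period-one solution requires $\rho>2D/(1+D)$, whatever the order of the load. This bound is best possible for every $D$: in a fourth-order converter, a stable solution and a saddle merge with $\rho$ arbitrarily close to the bound and with arbitrarily small current ripple. For a parallel RC load, SNB is excluded with no assumption on the ripple.

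**KEY WORDS:** DC-DC power conversion, boost converter, current mode control, saddle-node bifurcation, passivity, harmonic balance analysis

## 1 Introduction

At a saddle-node bifurcation (SNB), two steady states of a converter merge and vanish. Fang [1] derived exact SNB conditions in a unified model and sorted the common control schemes by whether SNB can occur. The boost converter under current mode control (CMC) with the voltage loop open is listed as free of SNB [1, Sec. 9.3]. The argument takes the peak current to be the averaged current plus half of a triangular ripple, and observes that this sum increases with the duty cycle.

That argument uses only the DC resistance of the load and a nearly constant output voltage. It therefore suggests that SNB is impossible for every passive output network that keeps the ripple small. This paper asks how small the ripple must be.

Earlier work does not settle the question. The exact conditions of [1, 2] require the matrices of a given circuit. The later papers [3] and [4] treat, respectively, the loop gain of the buck converter and the SNB caused by inductor resistance in the boost converter. Averaging theory [5, 6] applies to a fixed circuit at a sufficiently high switching frequency. Coexisting periodic solutions were exhibited in [7] under state feedback. No earlier criterion known to the author is uniform over loads of all orders.

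Three results are proved. They concern period-one solutions in continuous conduction mode (CCM), with a lossless inductor and the passive loads defined in Section 2.

1. If the output ripple $\rho$ is at most $1/10$, or the current ripple is sufficiently small, SNB requires $\rho>2D/(1+D)$ (Theorem 2).
2. For the RC load of [1], SNB does not occur at any ripple (Theorem 3).
3. With one resonant branch added to that load, a stable solution is lost by SNB arbitrarily close to the bound, for every $D$ (Theorem 4). In particular, no positive ripple tolerance independent of $D$ validates the small-ripple argument.

The proofs combine the S plot and harmonic balance of [1] with the adjoint-network idea of [8]. The main step is to eliminate the load by comparing the boost converter, harmonic by harmonic, with a buck-boost converter driving the same load.

Section 2 gives the model, and Section 3 derives the S plot for a general load. Section 4 proves the ripple bound. Section 5 treats the two specific loads, and Section 6 concludes.

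## 2 Operation of the Boost Converter with a Passive Load

Let $T$ be the clock period, $v_s$ the source voltage, and $L$ the inductance. Time, voltage and current are measured in units of $T$, $v_s$ and $v_sT/L$. Denote the inductor current by $i$, the output voltage by $v$, and the current entering the load by $p$. The two stages are

$$S_1:\ \ \dot i=1,\quad p=0,\qquad\qquad S_2:\ \ \dot i=1-v,\quad p=i. \tag{1}$$

Stage $S_1$ starts at each clock instant. It ends when $i+h=i_c$, where $i_c$ is constant and the ramp $h$ has slope $m\ge0$. CCM means that $i\ge0$ throughout.

The load includes the output capacitor. It is called *passive* here if its impedance $Z(s)$ is real rational, stable and strictly proper, with $\mathrm{Re}\,Z(j\omega)>0$ for all real $\omega$. Strict properness means that a capacitor lies directly across the output. Put $R=Z(0)$. With a minimal realization of $Z$, the converter is an instance of the unified model of [1].

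Consider a period-one solution with duty cycle $D\in(0,1)$, and put $b=1-D$. Choose the time origin so that $S_2=[t_p,t_v]=[-b/2,b/2]$. Let

$$I_p=i(t_p),\qquad I_v=i(t_v)=I_p-D,\qquad I=(I_p+I_v)/2.$$

Write $e_n(t)=e^{j2\pi nt}$. The Fourier coefficients of $v$ and $p$ satisfy $v_n=Z_np_n$, where $Z_n=Z(j2\pi n)$. Define

$$V=v_0,\qquad W=\sum_{n\ne0}|v_n|,\qquad \rho=\frac WV,\qquad \delta=\frac{I_p-I_v}{I}=\frac DI. \tag{2}$$

Thus $\rho$ is the *output ripple* and $\delta$ is the *current ripple*. Since $v_n=O(n^{-2})$, the sum $W$ is finite, and $|v-V|\le W$.

## 3 Steady-State and Slope-Based Analysis

### 3.1 Power Balance

Fix $D$, and replace the source value 1 in (1) by constants $\sigma_1$ in $S_1$ and $\sigma_2$ in $S_2$. Multiplying by $i$ and integrating over a period gives

$$\sigma_1DI+\sigma_2p_0=\sum_n\mathrm{Re}\,Z_n\,|p_n|^2\ \ge\ Rp_0^2 \tag{3}$$

for any periodic solution. For zero sources this forces $p=0$, and then the whole state vanishes. Hence the open-loop monodromy matrix $M$ has no eigenvalue 1. The periodic solution therefore exists, is unique, is linear in $(\sigma_1,\sigma_2)$, and has switching states smooth in $D$.

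Integration by parts over $S_2$ gives

$$p_0=bI+\mathcal M(v),\qquad \mathcal M(f):=\int_{S_2}tf(t)\,dt,\qquad |\mathcal M(f)|\le\frac{b^2}4\sum_{n\ne0}|f_n|. \tag{4}$$

From now on, plain symbols refer to the boost converter, $(\sigma_1,\sigma_2)=(1,1)$. A tilde refers to $(1,0)$, which is a buck-boost converter with the same load and duty cycle. No sign condition is imposed on $\tilde i$ or $\tilde v$. Periodicity of the currents gives

$$\int_{S_2}v\,dt=1,\qquad \int_{S_2}\tilde v\,dt=D. \tag{5}$$

### 3.2 The S Plot for a General Load

Let $\Sigma=dI_p/dD$. Base $M$ at the turn-off instant, and let $f_1,f_2$ be the two vector fields there. The turn-off state has derivative $f_2+(\mathbf 1-M)^{-1}(f_1-f_2)$ with respect to $D$. Thus the S plot of [1] is $S(D)=-\Sigma$. For the closed-loop Jacobian $\Phi$, the factorization in the proof of [1, Theorem 1] reads

$$\det(\mathbf 1-\Phi)=\det(\mathbf 1-M)\,\frac{\Sigma+m}{1+m}. \tag{6}$$

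So SNB requires $\Sigma=-m$, and $\Sigma>0$ excludes SNB for every $m\ge0$.

**Theorem 1** *For every passive load,*

$$D\,\Sigma=v(t_v)\,\tilde I_p+\tilde v(t_p)\,I_v. \tag{7}$$

*Moreover,*

$$\tilde p_0=D(I-\tilde I),\qquad \tilde I=DI-\mathcal M(\tilde v). \tag{8}$$

*Proof.* Shift time so that $S_2=[0,b]$, and let a hat denote $\partial/\partial b$ at fixed $t$. On $S_2$ one has $d\hat i/dt=-\hat v$, and $\hat i(0)=-\Sigma$. Differentiating $i(0)-i(b)=1-b$ gives $\hat i(b^-)=\hat i(0)+v(b)$.

The variation $\hat p$ consists of $\hat i$ on $S_2$ and an impulse of weight $I_v$ at $b$. The periodic convolutions $\tilde p*\hat v$ and $\hat p*\tilde v$ are continuous and have the same Fourier coefficients $Z_n\tilde p_n\hat p_n$. Equating them at $b$ gives

$$\int_0^b\tilde i(b-t)\hat v(t)\,dt=\int_0^b\hat i(t)\tilde v(b-t)\,dt+I_v\tilde v(0).$$

Since $\tilde v(b-t)=\frac d{dt}\tilde i(b-t)$, this becomes

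$$0=\big[\hat i(t)\tilde i(b-t)\big]_0^{b^-}+I_v\tilde v(0)=-D\Sigma+v(b)\tilde I_p+I_v\tilde v(0),$$

which is (7). The same calculation for $\tilde p*v=p*\tilde v$ gives $\tilde p_0=I_v\tilde I_p-I_p\tilde I_v=D(I-\tilde I)$. Together with (4), this proves (8). □

## 4 Harmonic Balance Analysis

**Theorem 2** *For each $D\in(0,1)$ there is $\delta_0(D)>0$ with the following property. Consider a period-one CCM solution of (1) with duty cycle $D$ and any passive load. Suppose that $\rho\le1/10$ or $\delta\le\delta_0(D)$. If*

$$\rho\le\frac{2D}{1+D}, \tag{9}$$

*then $\Sigma>0$, and SNB does not occur at this solution for any ramp slope $m\ge0$.*

The proof occupies this section, and (9) is assumed throughout. All harmonic indices in sums are nonzero.

### 4.1 Reduction to One Voltage Sample

By (5), $V-W\le1/b$. Hence (9) gives

$$v\ge V-W>0,\qquad bW\le2D(V-W),\qquad b^2W\le2D,\qquad V\ge1. \tag{10}$$

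Let $u=\tilde v-Dv$, which has zero mean on $S_2$. Apply (3) to three pairs of sources.

- The pair $(1,0)$ gives $\tilde I\ge0$.
- The pair $(0,1)$ gives $p_0-\tilde p_0\le1/R$. Since $p_0=V/R\ge1/R$, one has $\tilde p_0\ge0$. Then (8) gives $\tilde I\le I$.
- The pair $(b,-D)$ has output voltage $u$. By (4), the left side of (3) equals $-D\mathcal M(u)$. Thus $\mathcal M(\tilde v)\le D\mathcal M(v)$.

By (4) and (10), $\mathcal M(v)\le D/2$. The last item and (8) therefore give

$$\tilde I_p=DI+D/2-\mathcal M(\tilde v)\ge D(I_v+1/2).$$

Substitute this and $\tilde v=Dv+u$ into (7):

$$D\Sigma\ge D(V-W)(2I_v+1/2)-I_v|u(t_p)|. \tag{11}$$

If $I_v=0$, the theorem follows. Assume $I_v>0$. By (10) and (11), it suffices to prove either

$$|u(t_p)|\le2D(V-W)\qquad\text{or}\qquad |u(t_p)|<bW\Big(1+\frac1{4I_v}\Big). \tag{12}$$

### 4.2 Elimination of the Load

For $n,k\ne0$, define

$$s_n=\sin\pi nb,\qquad \chi_n=\frac{s_n}{\pi n},\qquad c_n=\cos\pi nb-\frac{\chi_n}b,\qquad q_n=|c_n+js_n|,$$

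$$\Gamma_{nk}=\chi_{n-k}-\frac{\chi_n\chi_k}b=\int_{S_2}\Big(e_k-\frac{\chi_k}b\Big)\Big(e_{-n}-\frac{\chi_n}b\Big)dt,$$

where $\chi_0=b$. Put $d_n=Dc_n+2jIs_n$. Since $2I\ge D$ in CCM,

$$|\chi_n|\le\min\{D,\,b,\,|s_n|/\pi\},\qquad 0<q_n\le1+\frac{|\chi_n|}b\le\min\{2,1/b\},\qquad |d_n|\ge Dq_n. \tag{13}$$

Take Fourier coefficients of the derivatives of $p$ and $\tilde p$, including their jumps. Using (5), one obtains

$$j2\pi n\,p_n=d_n-\sum_k\Gamma_{nk}v_k,\qquad j2\pi n\,\tilde p_n=Dc_n+2j\tilde Is_n-\sum_k\Gamma_{nk}\tilde v_k. \tag{14}$$

Let

$$\lambda=\sup_n\frac1{|d_n|}\sum_{k\ne n}|\Gamma_{nk}v_k|.$$

In each case below it is first shown that $\lambda<1$. This implies $p_n\ne0$: otherwise $v_n=Z_np_n=0$, and (14) would give $|d_n|\le\lambda|d_n|$.

The ratios $\mu_n=\tilde p_n/p_n$ are then defined. They form a bounded sequence, because $n\tilde p_n$ is bounded and

$$|2\pi np_n|\ge(1-\lambda)Dq_n-|v_n|\longrightarrow(1-\lambda)D\qquad(|n|\to\infty).$$

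The two converters have the same load, so $\tilde v_n=\mu_nv_n$. Equations (14) now give a relation in which $Z$ does not appear:

$$\mu_n=\mu_n^0+\frac1{d_n}\sum_{k\ne n}\Gamma_{nk}v_k(\mu_n-\mu_k),\qquad \mu_n^0=\frac{Dc_n+2j\tilde Is_n}{Dc_n+2jIs_n}. \tag{15}$$

From $0\le\tilde I\le I$ and (8),

$$|\mu_n^0-\tfrac12|\le\tfrac12,\qquad \mu_n^0-D=\frac{Dbc_n-2j\mathcal M(\tilde v)s_n}{d_n}. \tag{16}$$

Finally, $u=\sum_nu_n(e_n-\chi_n/b)$, since $u$ has zero mean on $S_2$. Therefore

$$|u(t_p)|\le\sum_n|v_n|\,q_n\,|\mu_n-D|. \tag{17}$$

### 4.3 Small Output Ripple, Arbitrary Current Ripple

Suppose $\rho\le1/10$. Then $W\le(V-W)/9\le1/(9b)$.

Put $y=\pi|n|b$, so that $q_n^2=1-(\sin2y)/y+(\sin y/y)^2$. If $y\ge\pi/2$, then $q_n^2\ge1-1/\pi$, so $q_n\ge4/5$. If $y<\pi/2$, then $q_n^2\ge\sin^2y\ge1-(\sin y/y)^2$. In both cases the Cauchy–Schwarz inequality gives

$$|\Gamma_{nk}|\le b\sqrt{1-(\sin y/y)^2}\le\tfrac54bq_n.$$

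Also $|\Gamma_{nk}|\le D+D^2/b=D/b$ for $k\ne n$, and $y\ge\pi/2$ for all $n$ when $D\le1/2$. Hence

$$\lambda\le\frac5{36D}\quad\text{for all }D,\qquad \lambda\le\frac5{36b^2}\quad\text{for }D\le\tfrac12. \tag{18}$$

Using the first bound for $D\ge3/8$ and the second otherwise gives $\lambda\le3/8$. Taking suprema in (15), with (16), gives

$$|\mu_n-\tfrac12|\le\frac1{2(1-2\lambda)}\le2. \tag{19}$$

*Case $D\ge1/6$.* If $D\ge1/2$, then $q_n|\mu_n-D|\le5\le18D$. If $1/6\le D\le1/2$, then $q_n|\mu_n-D|\le5/(2b)\le18D$, because $Db\ge5/36$. By (17), $|u(t_p)|\le18DW\le2D(V-W)$. This is the first alternative in (12).

*Case $D<1/6$.* Now $D/b\le1/5$, $W/b\le4/25$ and $\lambda\le1/5$. By (19), $|\mu_n|\le4/3$ and $|\mu_n-\mu_k|\le5/3$. Define

$$\tau_n=|\mu_n^0-D|/b,\qquad \xi_n=\min\{1,\ |s_n|/(\pi D)\}.$$

Both lie in $[0,1]$, the first by (16). From (13) and $|s_{n-k}|\le|s_n|+|s_k|$,

$$q_n\le1+\tfrac15\xi_n,\qquad |\Gamma_{nk}|\le\tfrac{11}{10}D(\xi_n+\xi_k)\quad(k\ne n).$$

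Insert (15) into (17) and use $q_n/|d_n|\le1/D$:

$$|u(t_p)|\le b\sum_n|v_n|\Big[\tau_n+\Big(\frac15+\frac{11}5\cdot\frac53\cdot\frac Wb\Big)\xi_n\Big]\le b\sum_n|v_n|(\tau_n+\xi_n). \tag{20}$$

By (4), $|\mathcal M(\tilde v)|/b\le bW/3\le1/27$. Since $|d_n|\ge2I|s_n|$ and $|c_n|\le6/5$, equation (16) gives

$$\tau_n\xi_n\le\frac1I\Big(\frac3{5\pi}+\frac1{27}\Big)<\frac{0.23}{I_v}.$$

As $(1-\tau_n)(1-\xi_n)\ge0$, one has $\tau_n+\xi_n\le1+0.23/I_v$. Thus (20) gives the second alternative in (12).

### 4.4 Small Current Ripple

Fix $D$ and let $I=D/\delta$ be large. All constants in this subsection depend only on $D$.

By (10), $W=O(1)$, so $p_0=bI+O(1)$. Equation (3) for the sources $(1,1)$ gives $V\le1+DI/p_0=1/b+O(1/I)$. Hence

$$W\le\frac{2D}{b(1+D)}+O(1/I). \tag{21}$$

Put $\eta=I^{-1/2}$. Call an index $n$ *near* if $|s_n|\le\eta$, and *far* otherwise. Let

$$w_n=|v_n|/W,\qquad \theta=\sum_{\rm far}w_n,\qquad \bar s=\sum_{\rm near}w_n|s_n|.$$

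For far $n$, one has $|d_n|\ge2/\eta$. For near $n$, one has $q_n=1+O(|s_n|)$. For distinct near $n,k$, one has $\Gamma_{nk}=O(|s_n|+|s_k|)$.

It remains to bound the coupling of a near index $n$ to a far index $k$. For large $I$, one has $(|n|+1)b\ge1$, since otherwise $|s_n|\ge\sin\pi b>\eta$. Both $n-k$ and $n+k$ are nonzero, and one of them has modulus at least $|n|+1$. Therefore

$$|\chi_{n-k}|+|\chi_{n+k}|\le\min\{2D,\ b(1+1/\pi)\}<b(1+D).$$

The strict inequality follows from the first entry if $D\le1/3$, and from the second otherwise. Pair $k$ with $-k$, and use $|\Gamma_{nk}|\le|\chi_{n-k}|+O(\eta)$ and (21). For large $I$ this gives

$$\frac1{|d_n|}\sum_{k\ \rm far}|\Gamma_{nk}v_k|\le\lambda_0\theta\qquad(n\text{ near}) \tag{22}$$

with a constant $\lambda_0<1$. Together, these estimates show that $\lambda<1$ for large $I$.

Let $g_n=|\mu_n-D|/b$ and $g^*=\sup_n g_n<\infty$. Then $\mathcal M(\tilde v)=O(1+g^*)$. Also

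$$D|c_n|/|d_n|\le\kappa_n:=(1+I^2s_n^2)^{-1/2}.$$

Equations (15), (16) and (22) give

$$g_n=O\big((1+g^*)\eta\big)\qquad(n\text{ far}),$$

$$(1-\lambda_0\theta)g_n\le\kappa_n+O\big((1+g^*)(|s_n|+\bar s+\theta\eta)\big)\qquad(n\text{ near}).$$

Taking suprema shows that $g^*=O(1)$. Summing with the weights $w_nq_n$ in (17) then gives, for some constant $K$,

$$\frac{|u(t_p)|}{bW}\le\frac1{1-\lambda_0\theta}\sum_{\rm near}w_n(\kappa_n+K|s_n|)+K\theta\eta. \tag{23}$$

Take $I$ so large that $K\eta\le\min\{1/4,\,1-\lambda_0\}$, and let $n$ be near. If $I|s_n|\ge1$, then $\kappa_n+K|s_n|\le2^{-1/2}+1/4<1$. Otherwise $\kappa_n\le1-I^2s_n^2/4$, so $\kappa_n+K|s_n|\le1+K^2/I^2$. Since

$$\frac{1-\theta}{1-\lambda_0\theta}\le1-(1-\lambda_0)\theta,$$

the right side of (23) is at most $1+K^2/I^2$. For large $I$ this is less than $1+1/(4I_v)$. Thus (12) holds, and Theorem 2 is proved. □

*Remarks:*

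(a) For $\rho\le1/10$, the theorem confines SNB to $D<\rho/(2-\rho)$. At $\rho=0.01$, for instance, every duty cycle above $0.0051$ is free of SNB, for all passive loads and all current ripples in CCM.

(b) The test uses only the duty cycle and the output spectrum at one operating point. No model of the load is needed.

## 5 Two Specific Loads

### 5.1 RC Load: No SNB

For the two-state circuit of [1] with a lossless inductor, no ripple assumption is needed.

**Theorem 3** *If $Z(s)=R/(1+sRC)$, then $\Sigma>0$ at every period-one CCM solution of (1), for all positive $L$, $C$, $R$ and $T$.*

*Proof.* The sign of the right side of (7) does not depend on the units. In this proof take $L=C=v_s=1$, and put $G=1/R$. Here $v>0$, because $p\ge0$ is not identically zero. Also $\tilde I_p>0$, by (3).

Let $f$ solve $\ddot f+G\dot f+f=0$ with $f(0)=0$ and $\dot f(0)=1$. The quantity $f^2+\dot f^2$ is nonincreasing. Let $\ell$ be the length of $S_2$. Then

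$$\tilde v(t_v)=f(\ell)\tilde I_p+\dot f(\ell)\tilde v(t_p),\qquad \tilde v(t_p)=k\,\tilde v(t_v),$$

where $k\in(0,1)$ is the decay factor of $S_1$. By (7), $\Sigma$ has the sign of

$$v(t_v)+\frac{kf(\ell)}{1-k\dot f(\ell)}\,I_v. \tag{24}$$

This is positive if $f(\ell)\ge0$.

Otherwise $G<2$ and $\ell>\pi/\omega$, where $\omega=\sqrt{1-G^2/4}$. The point $(kf(\ell),k\dot f(\ell))$ lies in the disk of radius $r=e^{-\pi G/(2\omega)}$ about the origin. So the fraction in (24) has modulus at most

$$\frac r{\sqrt{1-r^2}}\le(e^{\pi G}-1)^{-1/2}<\frac1{2G}.$$

It remains to show that $I_v\le2Gv(t_v)$.

If $v(t_v)\ge1$, this follows from $I_v-G=-r\,[\,i(t_v-\pi/\omega)-G\,]\le rG$.

If $v(t_v)<1$, let $t_0\in S_2$ be the last zero of $v-1$. It exists because $\ell>\pi/\omega$. After $t_0$ one has $v=1-Af(t-t_0)$, where $0<A=G-i(t_0)\le G$. With $\vartheta=\arccos(G/2)\ge\omega$,

$$\max f=e^{-G\vartheta/(2\omega)}\le e^{-G/2},\qquad \min\dot f=-e^{-G\vartheta/\omega}\ge-e^{-G}.$$

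Hence $v(t_v)\ge1-Ge^{-G/2}\ge e^{-G}$, using $G\le2\sinh(G/2)$. Also $\dot v(t_v^-)\le Ge^{-G}\le Gv(t_v)$. Thus $I_v=Gv(t_v)+\dot v(t_v^-)\le2Gv(t_v)$. □

### 5.2 Resonant Load: SNB at the Threshold

Now place a parallel RLC branch in series with the RC load:

$$Z(s)=\frac R{1+sRC}+\frac1{1/R_1+sC_1+1/(sL_1)}. \tag{25}$$

This load is passive, and the converter has four states.

**Theorem 4** *Let $D\in(0,1)$, $m\ge0$ and $\nu>0$. There are positive element values in (25) and a command $i_c^*$ for which the converter has a period-one solution with duty cycle $D$, with $i>0$ and $v>0$ throughout, and with*

$$\delta<\nu,\qquad \rho<\frac{2D}{1+D}+\nu,$$

*at which a nondegenerate SNB occurs. For $i_c$ slightly below $i_c^*$ there are two nearby period-one solutions, one asymptotically stable and one a saddle. For $i_c$ slightly above $i_c^*$ there is none nearby.*

*Proof.* Write $D_*$ and $b_*=1-D_*$ for the prescribed values, and let $D$ and $b$ vary. Up to a constant, the command that produces duty cycle $D$ is $\Psi=I+(\frac12+m)D$. A nondegenerate maximum of $\Psi$ is constructed first, and stability is checked last.

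*Step 1: the narrow-band limit.* Let $\Omega=2\pi n$ for a positive integer $n$, and let $Y$ be complex with $\mathrm{Re}\,Y>0$. For small $\gamma,\varepsilon>0$, set

$$C=\frac1{\gamma\varepsilon},\qquad C_1=\frac1\varepsilon,\qquad \frac1{R_1}=\mathrm{Re}\,Y,\qquad \frac1{L_1}=\frac{\Omega^2}\varepsilon-\Omega\,\mathrm{Im}\,Y.$$

Let $V_C$ be the voltage across $C$, and define $U$ by $Ue^{j\Omega t}=v_{C_1}+j\varepsilon i_{L_1}/\Omega$. Then $v=V_C+\mathrm{Re}(Ue^{j\Omega t})$, and

$$\dot V_C=\varepsilon\gamma(p-V_C/R),\qquad \dot U=\varepsilon e^{-j\Omega t}\big(p-Y\,\mathrm{Re}(Ue^{j\Omega t})\big).$$

The increments of $V_C$ and $U$ over one period, divided by $\varepsilon$, extend smoothly to $\varepsilon=0$. There they equal

$$\gamma(p_0-V_C/R),\qquad p_n-YU/2. \tag{26}$$

At $\varepsilon=0$, the voltage has only the components $V=V_C$ and $v_n=\overline{v_{-n}}=U/2$. By (4), (5) and (14), the periodicity equations are then

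$$bV=1-\frac{4s_n}\Omega\mathrm{Re}\,v_n,\qquad \frac VR=bI+\frac{2bc_n}\Omega\mathrm{Im}\,v_n,$$

$$(j\Omega Y+\Gamma_{nn})v_n+\Gamma_{n,-n}\overline{v_n}=Dc_n+2jIs_n. \tag{27}$$

*Step 2: the fold.* Fix a small $\beta>0$, and put $\zeta=-\alpha-j\beta$ with $\alpha$ real. Let $H\to\infty$. By Dirichlet's approximation theorem, $n=n(H)$ can be chosen so that $H\,\mathrm{dist}(nb_*,2\mathbf Z)\to0$. Set

$$R=\frac1{Hb_*^2},\qquad j\Omega Y=\frac{2D_*}\zeta-b_*.$$

Then $\mathrm{Re}\,Y=2D_*\beta/(\Omega|\zeta|^2)>0$, as required. Introduce scaled variables $\varphi$ and $X$ by

$$b=b_*+\frac\varphi{H\Omega},\qquad I=H+\frac X\Omega.$$

As $H\to\infty$, one has $2Hs_n\to\varphi$, $c_n\to1$, $\Gamma_{nn}\to b_*$ and $\Gamma_{n,-n}\to0$.

Eliminate $V$ from (27), and multiply the second equation by $\Omega/b$. The result is a real linear system for $(v_n,X)$. Its coefficients converge, with all derivatives in $(\varphi,\alpha)$ on bounded sets, to those of the nonsingular system

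$$2v_n=\zeta\Big(1+\frac{j\varphi}{D_*}\Big),\qquad X=-\frac{2\varphi}{b_*}-2\varphi\,\mathrm{Re}\,v_n-2\,\mathrm{Im}\,v_n.$$

Up to an additive constant, $\Omega\Psi=X-(\frac12+m)\varphi/H$. This converges in the same sense to

$$\beta+\Big(\alpha\,\frac{1+D_*}{D_*}-\frac2{b_*}\Big)\varphi-\frac\beta{D_*}\,\varphi^2. \tag{28}$$

The function (28) has a nondegenerate maximum at $\varphi=0$ when

$$\alpha=\alpha_*:=\frac{2D_*}{b_*(1+D_*)},$$

and its mixed derivative in $(\varphi,\alpha)$ is nonzero. For large $H$, one can therefore choose $\alpha=\alpha_*+o(1)$ so that $\Psi$ has a nondegenerate maximum exactly at $D_*$. For fixed $H$ and $\gamma$, the implicit function theorem preserves this for small $\varepsilon>0$, after a further small change of $\alpha$.

For fixed $H$ and $\gamma$, the harmonics $k\ne0,\pm n$ have $Z_k=O(\varepsilon/|k|)$ and $p_k=O(1/|k|)$. Their contribution to $W$ vanishes with $\varepsilon$. Letting first $\varepsilon\to0$ and then $H\to\infty$, the solution at $D_*$ has $i=H+O(1)$ and

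$$\delta\to0,\qquad \rho\to b_*\sqrt{\alpha_*^2+\beta^2},\qquad v(t_p)\to\frac1{b_*}-\alpha_*=\frac1{1+D_*}.$$

A small $\beta$ gives the asserted bound on $\rho$. It also gives $\rho<1$, so $v>0$. Since $i+h$ increases strictly in $S_1$, the turn-off instant is the first crossing of the command.

*Step 3: the multipliers.* At $\varepsilon=0$, the closed-loop period map fixes $V_C$ and $U$. Its remaining multiplier, the derivative with respect to the current, is

$$1-\frac{v(t_p)}{1+m}\in(0,1)$$

for large $H$. For small $\varepsilon$, one multiplier stays near this value. By a Schur complement, the other three are $1+\varepsilon\sigma+o(\varepsilon)$. Here $\sigma$ ranges over the eigenvalues of the Jacobian of (26) with respect to $(V_C,U)$, computed with the inductor current on its closed-loop periodic solution.

The first row of this Jacobian carries the factor $\gamma$. As $\gamma\to0$, two eigenvalues approach those of the $U$ block.

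To compute that block, perturb $U$ in a unit direction $\hat U$ with $V_C$ fixed. By (5), the turn-off instant moves at a rate $O(|\chi_n|)=o(1/(H\Omega))$. This changes $p_n$ by $o(1/\Omega)$. Integrating $\dot i=1-v$ over the unperturbed stage $S_2$ gives the further change $-b_*\hat U/(2j\Omega)+o(1/\Omega)$. Hence $\Omega$ times the block converges to multiplication by

$$-\frac{b_*+j\Omega Y}{2j}=\frac{jD_*}\zeta,$$

whose real part is $-D_*\beta/|\zeta|^2<0$.

Choose, in this order, $\beta$ small, $H$ large, $\gamma$ small and $\varepsilon$ small. Three multipliers then lie strictly inside the unit circle. Since $d\Psi/dD=\Sigma+m$, equation (6) shows that the fourth equals 1 at $D_*$ and crosses 1 as $D$ passes $D_*$. The two branches that meet at the maximum of $\Psi$ are therefore a stable solution and a saddle. □

**Example 1.** Take $D=1/3$, $m=0$, $n=3$, $H=10$ and $\beta=0.1$, in the limit $\varepsilon=0$. Since $s_3=0$, system (27) gives $V=3/2$, $2v_3=\zeta$ and $I=H+\beta/\Omega\approx10.005$. The sources $(0,1)$ produce the constant voltage 1 and the constant inductor current $bH$, so $\tilde v=v-1$ and $\tilde I_p=I_p-bH$. By (7), the SNB condition is

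$$v(t_p)=v(t_v)=\frac{I_v}{2I-bH}\approx0.737.$$

It is met at $\alpha\approx0.763$. There $\delta\approx0.033$ and $\rho\approx0.513$, against the threshold $2D/(1+D)=0.5$. □

*Remarks:*

(a) Taking $D$ and $\nu$ small in Theorem 4 gives SNB with both ripples arbitrarily small.

(b) The construction needs a sharp load resonance near a harmonic of the clock. It describes the worst passive load, and does not suggest that SNB is common with ordinary output filters.

## 6 Conclusion

For the CMC boost converter with an open voltage loop and a lossless inductor in CCM, the small-ripple exclusion of SNB extends from the RC load to passive loads of every order, up to a definite limit. When the output ripple is at most $1/10$, or the current ripple is sufficiently small, SNB of a period-one solution requires $\rho>2D/(1+D)$. A load with one resonant branch approaches this value for every duty cycle and every nonnegative ramp slope. The RC load alone admits no SNB at any ripple.

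It is not proved here that the same bound holds for general loads when both ripples are large. Inductor resistance, and loads whose impedance is not strictly proper, are also not covered.

## References

[1] C.-C. Fang, "Unified model of voltage/current mode control to predict saddle-node bifurcation," arXiv:1202.4533, 2012.

[2] C.-C. Fang and E. H. Abed, "Local bifurcations in DC-DC converters," arXiv:1210.2935, 2012.

[3] C.-C. Fang, "Closed-form critical conditions of saddle-node bifurcations for buck converters," arXiv:1204.3989, 2012.

[4] C.-C. Fang, "Saddle-node bifurcation associated with parasitic inductor resistance in boost converters," arXiv:1210.1935, 2012.

[5] P. T. Krein, J. Bentsman, R. M. Bass, and B. C. Lesieutre, "On the use of averaging for the analysis of power electronic systems," *IEEE Trans. Power Electron.*, vol. 5, no. 2, pp. 182–190, 1990.

[6] B. Lehman and R. M. Bass, "Switching frequency dependent averaged models for PWM DC-DC converters," *IEEE Trans. Power Electron.*, vol. 11, no. 1, pp. 89–98, 1996.

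[7] J. W. van der Woude, W. L. de Koning, and Y. Fuad, "On the periodic behavior of PWM DC-DC converters," *IEEE Trans. Power Electron.*, vol. 17, no. 4, pp. 585–595, 2002.

[8] S. W. Director and R. A. Rohrer, "The generalized adjoint network and network sensitivities," *IEEE Trans. Circuit Theory*, vol. 16, no. 3, pp. 318–323, 1969.
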